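# Equilibrium Problems with Equilibrium Constraints: Contractibility and Existence of Stationary Points via Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noncooperative Equilibrium Problems with Equilibrium Constraints (EPECs) with at least two leaders and compact convex strategy sets. The lower level is a square system of locally Lipschitz equations with bounded solution set, a format that includes variational inequalities and complementarity problems. Suppose that a condition of Mangasarian–Fromovitz type, in Clarke's form, holds for each leader separately at every lower-level equilibrium. We prove that every connected component of the feasible set is then contractible and contains a Clarke stationary equilibrium, for arbitrary locally Lipschitz objectives. No monotonicity, uniqueness of the followers' response, convexity of the leaders' problems, or potential function is assumed, and joint inequality constraints are allowed. If there are no joint constraints and the lower level has odd degree, a Fritz John equilibrium exists as soon as each leader is qualified on the boundary of its own strategy set. Examples show that this boundary condition cannot be dropped, and that the first theorem fails if the qualification is expressed by limiting subgradients.

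**Keywords:** Equilibrium Problems with Equilibrium Constraints, Multi-Leader–Follower Games, Existence, Constraint Qualifications, Clarke Stationarity, Contractibility.

## 1 Introduction

Consider $l\ge2$ leaders. Leader $i$ chooses $x_i$ in a nonempty compact convex set $X_i\subset\mathbb R^{n_i}$, $n_i\ge1$. Given the choices $x_{-i}$ of the others, it solves

$$\min_{x_i,\,y}\ f_i(x,y)\quad\text{subject to}\quad x_i\in X_i,\quad G(x,y)=0,\quad h(x,y)\le0. \tag{1.1}$$

The state $y\in\mathbb R^m$ of the followers is common to all leaders. The $m$ equations $G=0$ express equilibrium at the lower level, and $h\le0$ is an optional joint constraint. All functions are locally Lipschitz.

Mordukhovich [15] approached EPECs through multiobjective optimization. He obtained necessary conditions in normal form under an analog of the Mangasarian–Fromovitz constraint qualification, namely that an adjoint generalized equation has only the trivial solution. Outrata [16] gave necessary conditions for noncooperative leaders. With one leader, or with cooperating leaders, compactness supplies a solution to which such conditions apply. With competing leaders there may be no solution, even for one strongly convex follower [17]. Stationary points are therefore used as a substitute [8], and one needs to know whether they exist.

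If the followers' response is single-valued and Lipschitz, it can be substituted into the objectives, and Kakutani's theorem gives a Clarke stationary point; see [3, Chapter 11] and, for a smoothing method, [7]. For multivalued responses the available results use other structure. Kulkarni and Shanbhag [12, 13] prove existence for games of potential type and for a modified game with shared constraints. Hori, Okuno and Fukuda [6] treat nonconvex followers through a penalized game in which each leader has its own copy of $y$.

For one-level games with nonconvex constraints, Pang and Scutari [18] obtain first-order equilibria under conditions on the constraints that go beyond a constraint qualification. Topological theorems such as [1, 20] need acyclicity or the Euler characteristic as input. The closest work is that of Jordan and Kamgarpour [10]. They derive contractibility of the components of the feasible set from *playerwise concavity* of the constraints, and then apply a fixed point theorem.

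We show that a constraint qualification suffices in place of convexity or monotonicity. If Clarke's form of the Mangasarian–Fromovitz condition holds for each leader at every point of the compact lower-level solution set, then each component of the feasible set is contractible and contains a stationary equilibrium (Theorem 3.1). Under these assumptions the followers' equilibria at a given $x$ can still form an arbitrary nonempty compact set (Example 3.4).

The contractibility is caused by the presence of a second leader. For one leader, the circle $x^2+y^2=1$ in $[-2,2]\times\mathbb R$ is qualified everywhere. Constraint qualifications are known to keep the topology of a feasible set *stable* [4, 9]. Here they *determine* it.

Our second result, Theorem 4.1, concerns problems without joint constraints whose lower level has odd degree, such as a variational inequality over a compact convex set. It gives a Fritz John equilibrium when each leader is qualified only where its own strategy is a boundary point.

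Section 2 contains the definitions and a smoothing lemma. Section 3 proves the contractibility and existence theorem and applies it to variational systems. Section 4 treats qualification on the boundary.

We write $X=\prod X_i\subset\mathbb R^n$ and $p=(x,y)$. The $(x_i,y)$-part of a vector $\xi\in\mathbb R^{n+m}$ is $[\xi]_i$, and $\nabla_i$ is the derivative in $(x_i,y)$. A star denotes transposition. We put $N_i(p):=N(x_i;X_i)\times\{0\}$, using the normal cone of convex analysis. Standard facts from topology can be found in [5, 14].

## 2 Generalized Differentiation and Smoothing

Let $\bar\partial$ denote Clarke's generalized gradient or Jacobian [2], and set

$$\Gamma:=\{p\in X\times\mathbb R^m\mid G(p)=0\},\qquad \Omega:=\{p\in\Gamma\mid h(p)\le0\}.$$

**We assume throughout that $\Gamma$ is compact and $\Omega\neq\emptyset$.** The case $m=0$ is allowed. If there is no joint constraint, we take $h\equiv-1$.

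**Definition 2.1 (qualified leaders).** *Leader $i$ is* QUALIFIED *at $p\in\Gamma$ if the relations*

$$0\in[A^*\lambda+\alpha\xi]_i+N_i(p),\quad A\in\bar\partial G(p),\quad \xi\in\bar\partial h(p),\quad\alpha\ge0,\quad\alpha h(p)=0 \tag{2.1}$$

*imply $\lambda=0$ and $\alpha=0$.*

At points of $\Gamma\setminus\Omega$ this is a condition on $G$ and $X_i$ only.

**Definition 2.2 (stationary equilibria).** *A point $p\in\Omega$ is a* STATIONARY EQUILIBRIUM *if for every $i$ there are $\lambda_i\in\mathbb R^m$, $\alpha_i\ge0$ and $\xi_i\in\bar\partial h(p)$ with $\alpha_ih(p)=0$ such that*

$$0\in\big[\gamma_i\,\bar\partial f_i(p)+\bar\partial G(p)^*\lambda_i+\alpha_i\xi_i\big]_i+N_i(p) \tag{2.2}$$

*holds with $\gamma_i=1$. It is* NORMALIZED *if $\alpha_i$ and $\xi_i$ do not depend on $i$. We call $p$ a* FRITZ JOHN EQUILIBRIUM *if, for every $i$, (2.2) holds with $\gamma_i\ge0$ and $(\gamma_i,\lambda_i,\alpha_i)\ne0$.*

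By Clarke's multiplier rule, a local Nash equilibrium of (1.1) at which all leaders are qualified is a stationary equilibrium.

We now smooth the problem. Let $G_\varepsilon,h_\varepsilon,f_{i,\varepsilon}$ be mollifications of radius $\varepsilon>0$. Using Sard's theorem, add to $G_\varepsilon$ a constant of norm at most $\varepsilon$ so that $0$ is a regular value.

Let $b_i$ be the mollification of $\operatorname{dist}(\cdot;X_i)$ minus $2\varepsilon$. Then $B_i:=\{b_i\le0\}$ is a convex body that contains $X_i$ and lies within distance $3\varepsilon$ of it, and $\nabla b_i\ne0$ on $\partial B_i$. Put $B=\prod B_i$.

Fix an open ball $D\subset\mathbb R^m$ with $\Gamma\subset X\times D$, and set

$$\Gamma_\varepsilon:=\{p\in B\times \operatorname{cl}D\mid G_\varepsilon(p)=0\},\qquad\Omega_\varepsilon:=\{p\in\Gamma_\varepsilon\mid h_\varepsilon(p)\le0\}.$$

The value $\varepsilon=0$ refers to the original problem, with $B=X$. As $\varepsilon\to0$, these compact sets eventually lie in any given neighborhoods of $\Gamma$ and $\Omega$, respectively. In particular, $\Gamma_\varepsilon\subset B\times D$ for small $\varepsilon$.

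We repeatedly use the following *limit principle*. Let $\varepsilon_k\to0$ and $p_k\to p$. Then cluster points of matrices $A_k\in\bar\partial G_{\varepsilon_k}(p_k)$ belong to $\bar\partial G(p)$, because $\bar\partial G$ is upper semicontinuous and convex-valued. The same holds for $h$ and $f_i$. Moreover, limits of normals to the sets $B_i$ at points tending to $x_i$ belong to $N(x_i;X_i)$, because $X_i\subset B_i$.

By a *plane* we mean either the whole space $\mathbb R^{n+m}$ or a set $\{p\mid x_{-i}=\bar x_{-i}\}$ with $\bar x_{-i}\in X_{-i}$. Define the residual

$$\psi_\varepsilon(p):=\big(\|G_\varepsilon(p)\|^2+\max\{h_\varepsilon(p),0\}^2+\operatorname{dist}(x;B)^2\big)^{1/2}.$$

**Lemma 2.3 (stability under smoothing).**

(i) *If leader $i$ is qualified on $\Gamma$, then for small $\varepsilon$ it is qualified on $\Gamma_\varepsilon$ in the smoothed problem. If it is qualified at the points of $\Gamma$ with $x_i\in\operatorname{bd}X_i$, then for small $\varepsilon$ it is qualified at the points of $\Gamma_\varepsilon$ with $x_i\in\partial B_i$.*

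(ii) *Let all leaders be qualified on $\Gamma$. Then there are $c,\varepsilon_0>0$ and an open neighborhood $V$ of $\Omega$ such that, for every $\varepsilon\in[0,\varepsilon_0]$ and every plane $P$, one has $\Omega_\varepsilon\subset V$ and there is a continuous retraction*

$$r^P_\varepsilon:V\cap P\to\Omega_\varepsilon\cap P\quad\text{with}\quad\|r^P_\varepsilon(p)-p\|\le\psi_\varepsilon(p)/c.$$

**Proof.** If (i) fails along $\varepsilon_k\to0$, scale the multipliers $(\lambda,\alpha)$ to unit length. The limit principle then contradicts the qualification.

For (ii), consider a point where $\psi_\varepsilon>0$. By Clarke's chain rule, every generalized gradient of $\psi_\varepsilon|_P$ is the component along $P$ of a vector

$$A^*\lambda+\alpha\xi+(\nu,0),\qquad(\lambda,\alpha,\nu)=\frac{\big(G_\varepsilon(p),\ \max\{h_\varepsilon(p),0\},\ x-\Pi_B(x)\big)}{\psi_\varepsilon(p)}.$$

Here $A\in\bar\partial G_\varepsilon(p)$, $\xi\in\bar\partial h_\varepsilon(p)$, and $\Pi_B$ is the Euclidean projection. The triple $(\lambda,\alpha,\nu)$ has norm one, and $\nu_{-i}=0$ if $P$ fixes $x_{-i}$.

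There are $c,\rho>0$ such that these gradients have norm at least $2c$ whenever $\operatorname{dist}(p;\Omega)<\rho$ and $\varepsilon$ is small, uniformly in $P$. Otherwise the limit principle gives a point of $\Omega$ and a unit triple for which the corresponding component vanishes. Qualification forces $\lambda=0$ and $\alpha=0$, and then $\nu=0$, a contradiction.

By separation and a partition of unity, there is a smooth vector field $w$ on

$$\{p\in P\mid\psi_\varepsilon(p)>0,\ \operatorname{dist}(p;\Omega)<\rho\}$$

with $\|w\|\le1$ whose inner product with each of these gradients is at most $-c$. Along the trajectories of $\dot p=\psi_\varepsilon(p)w(p)$ one has

$$-C\psi_\varepsilon\le\frac{d}{dt}\psi_\varepsilon\le-c\,\psi_\varepsilon\quad\text{a.e.},$$

where $C$ is a Lipschitz constant. Hence the trajectory from $p$ travels at most $e^{-ct}\psi_\varepsilon(p)/c$ after time $t$.

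Choose $V$ within distance $\rho/2$ of $\Omega$, and $\varepsilon_0$, so that $\psi_\varepsilon<c\rho/2$ on $V$ and $\Omega_\varepsilon\subset V$ for $\varepsilon\le\varepsilon_0$. We may assume that $\rho$ is small enough to keep $y$ in $D$. Trajectories starting in $V\cap P$ then exist for all time and converge uniformly to points of $\Omega_\varepsilon\cap P$. Their limits, together with the identity on $\Omega_\varepsilon\cap P$, define $r^P_\varepsilon$. The length estimate gives the stated bound and continuity at the zeros of $\psi_\varepsilon$. $\square$

We record what qualification means for the smoothed problem. Let $\widehat M:=G_\varepsilon^{-1}(0)$, a smooth $n$-manifold, and let $\pi,\pi_i,\pi_{-i}$ be its projections to $x,x_i,x_{-i}$.

If leader $i$ is qualified at $p$, then $\nabla_iG_\varepsilon(p)$ is surjective. If also $x_i\in\partial B_i$, then a relation $\nabla_iG_\varepsilon^*\lambda+t(\nabla b_i,0)=0$ must be trivial, since we can change its sign to make $t\ge0$. Thus, at such a point $p$,

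$$\pi_{-i}\ \text{is a submersion on }\widehat M,\ \text{ and so is }(\pi_{-i},b_i)\text{ if }x_i\in\partial B_i. \tag{2.3}$$

## 3 Stationary Equilibria via Contractibility

We begin with abstract equilibrium constraints $G=0$ and then specialize to variational systems.

**Theorem 3.1 (contractibility and existence under abstract equilibrium constraints).** *Let $l\ge2$, let $\Gamma$ be compact, and let every leader be qualified at every point of $\Gamma$. Then $\Omega$ has finitely many connected components, and each component $K$ has the following properties.*

(i) *$K$ is contractible. For every $i$ and every $\bar x_{-i}\in X_{-i}$, the set $K\cap\{x_{-i}=\bar x_{-i}\}$ is nonempty and contractible.*

(ii) *For arbitrary locally Lipschitz $f_1,\dots,f_l$, the set $K$ contains a normalized stationary equilibrium.*

(iii) *If there is no joint constraint, $K$ projects onto all of $X$.*

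**Proof.** In Steps 1–5 we treat the smoothed problem for a fixed small $\varepsilon>0$ and omit $\varepsilon$ from the functions. Let $K$ be a component of $\Omega_\varepsilon$, and let $M$ be the component of $\Gamma_\varepsilon$ containing it. Put

$$\partial_iM:=M\cap\{x_i\in\partial B_i\},\qquad \partial_iK:=K\cap\partial_iM.$$

By (2.3), $M$ is a compact $n$-manifold with corners, with boundary $\partial M=\bigcup_i\partial_iM$. By Lemma 2.3, $K$ is a Euclidean neighborhood retract.

Let $\omega_i$ generate $H^{n_i}(B_i,\partial B_i;\mathbb Z)$, and define

$$\theta_i:=\pi_i^*\omega_i\in H^{n_i}(M,\partial_iM;\mathbb Z).$$

*Step 1: each $\theta_i$ is a generator, and their product is nonzero.* We use Ehresmann's construction. By (2.3) and a partition of unity, there are linear maps $L_i(p):\mathbb R^{n-n_i}\to T_p\widehat M$, smooth for $p$ near $M$, such that

$$d\pi_{-i}\,L_i=\mathrm{id},\qquad db_i\,L_i=0\ \text{ near }\partial_iM.$$

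Lift the segments of $B_{-i}$ issuing from a point $\bar x_{-i}$ by means of $L_i$. This gives a homeomorphism over $B_{-i}$,

$$(M,\partial_iM)\cong(F_i,\partial F_i)\times B_{-i},\qquad F_i:=M\cap\{x_{-i}=\bar x_{-i}\}. \tag{3.1}$$

The fiber $F_i$ is a compact connected $n_i$-manifold. The tangent spaces of the fibers form the bundle $E_i:=\ker\nabla_iG$, which is oriented because its complement is framed by the rows of $\nabla_iG$. Consequently, evaluation on the fundamental class $[F_i]$ is an isomorphism

$$H^{n_i}(M,\partial_iM)\to\mathbb Z.$$

Now apply (3.1) to a different leader $j$. It gives

$$(M,\partial_iM)\cong F_j\times(B_i,\partial B_i)\times\prod_{k\ne i,j}B_k.$$

Since $F_j$ is connected, the same group is generated by $\theta_i$. Therefore

$$\langle\theta_i,[F_i]\rangle=\pm1. \tag{3.2}$$

Take a regular value $\bar x\in\operatorname{int}B$ of $\pi|_M$. Then $\bar x_1$ is a regular value of $\pi_1|_{F_1}$ with the same preimages, and by (3.2) their number is odd. So $\pi:(M,\partial M)\to(B,\partial B)$ has odd degree. It follows that

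$$\pi(M)=B\qquad\text{and}\qquad\theta_1\smile\dots\smile\theta_l\ne0\ \text{ in }H^n(M,\partial M). \tag{3.3}$$

*Step 2: localization of $\theta_i$.* Say that $\theta_i$ is *carried* by a compact set $Z\subset M\setminus\partial_iM$ if it lies in the image of $H^{n_i}(M,M\setminus Z)$.

Suppose that a continuous section of $E_i$ over an open neighborhood $O$ of $Z$ in $M$ vanishes exactly on $Z$. Suppose also that its restriction to $O\cap F_i$ is a vector field of total index $1$. Then $\theta_i$ is carried by $Z$.

Indeed, the section pulls the Thom class of $E_i$ back to

$$H^{n_i}(O,O\setminus Z)\cong H^{n_i}(M,M\setminus Z).$$

The image of this class in $H^{n_i}(M,\partial_iM)$ evaluates on $[F_i]$ to the index. By Step 1 that image is $\pm\theta_i$.

*Step 3: transport within $K$.* Qualification, Motzkin's theorem of the alternative and a partition of unity give a smooth section $v_i$ of $E_i$ near $M$ with

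$$dh(v_i)<0\ \text{ on }M\cap\{h=0\},\qquad db_i(v_i)<0\ \text{ on }\partial_iM. \tag{3.4}$$

For a large constant $C$ and every $e\ne0$, the field $L_ie+C\|e\|v_i$ also satisfies the inequalities (3.4).

Given $p\in K$ and $x'\in B_{-i}$, follow this field from $p$ for unit time, with $e=x'-\pi_{-i}(p)$. The coordinate $x_{-i}$ moves along a segment of $B_{-i}$, and (3.4) keeps the trajectory in $K$. The endpoint defines a continuous map

$$T_i:K\times B_{-i}\to K,\qquad\pi_{-i}T_i(p,x')=x',\qquad T_i(p,\pi_{-i}p)=p.$$

In particular, $K\cap F_i$ is a deformation retract of $K$, for every choice of $\bar x_{-i}$.

The set $O_i:=K\cap\{h<0,\ b_i<0\}$ is open in $M$, and $T_i(\cdot,x')$ maps it into itself. For positive times the flow of $v_i$ maps $K\cap F_i$ into $O_i\cap F_i$. Thus

$$O_i\cap F_i\ \simeq\ K\cap F_i\ \simeq\ K. \tag{3.5}$$

*Step 4: $K$ is contractible.* Let $\mathcal L$ be any local system of coefficients on $K$, and let $\eta\in H^k(K;\mathcal L)$ with $k\ge1$. We examine the product

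$$\eta\smile\theta_1\in H^{k+n_1}(K,\partial_1K;\mathcal L),$$

first using leader 1 and then using leader 2.

Take $p_0\in O_1$. The map $\sigma:=T_1(p_0,\cdot)$ is a continuous section of $\pi_{-1}$, with compact image $Z\subset O_1$. Project the vector $p-\sigma(\pi_{-1}p)$ orthogonally onto $E_1(p)$. On each fiber this is the gradient of half the squared distance to the point of $Z$ in that fiber. Near $Z$ it vanishes only on $Z$, with index $1$. By Step 2, $\theta_1$ is carried by $Z$. Hence its restriction to $K$ comes from a class $\theta'\in H^{n_1}(K,K\setminus Z)$.

On a small neighborhood $U$ of $Z$ in $K$, the inclusion $U\to K$ is close to $\sigma\circ\pi_{-1}$. The two maps are homotopic because $K$ is a neighborhood retract. The second factors through the convex set $B_{-1}$, so $\eta|_U=0$. By excision, $\eta\smile\theta'=0$, and therefore

$$\eta\smile\theta_1=0. \tag{3.6}$$

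Next define $\Phi:K\times B_1\to K$ by $\Phi(p,x_1'):=T_2(p,x')$, where $x'$ is $\pi_{-2}(p)$ with its first block replaced by $x_1'$. Since $\pi_1\Phi(p,x_1')=x_1'$, the map $\Phi$ sends $K\times\partial B_1$ into $\partial_1K$, and $\Phi^*\theta_1=1\times\omega_1$. Pulling back (3.6) gives

$$\Phi^*\eta\smile(1\times\omega_1)=0.$$

Multiplication by $1\times\omega_1$ is the suspension isomorphism, so $\Phi^*\eta=0$. But $p\mapsto(p,\pi_1p)$ is a right inverse of $\Phi$. Hence $\eta=0$.

Thus $K$ has no cohomology in positive degrees, with any local coefficients. Let $\Pi$ be its fundamental group and $I\subset\mathbb Z[\Pi]$ the augmentation ideal. Since $H^1(K;I)=0$, the exact sequence

$$0\to I\to\mathbb Z[\Pi]\to\mathbb Z\to0$$

yields a $\Pi$-invariant element of $\mathbb Z[\Pi]$ whose coefficients sum to $1$. All its coefficients are equal, so $\Pi$ is trivial. Being simply connected and acyclic, $K$ is contractible by the Hurewicz and Whitehead theorems.

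*Step 5: existence in the smooth problem.* For $\tau>0$ consider on $O_i$ the function

$$\varphi_i:=f_i-\tau\log(-h)-\tau\log(-b_i).$$

Let $Z_i\subset O_i$ be the zero set of its gradient along the fibers of $\pi_{-i}$. By (3.4), $d\varphi_i(v_i)\to-\infty$ as $p$ approaches $K\setminus O_i$. Hence $Z_i$ is compact.

On the boundaryless manifold $O_i\cap F_i$, the function $\varphi_i$ has compact sublevel sets and a compact critical set. A sufficiently high sublevel set is therefore a deformation retract. By the Poincaré–Hopf theorem, the total index of the gradient is $\chi(O_i\cap F_i)$. This equals $1$ by (3.5) and Step 4. Step 2 now shows that $\theta_i$ is carried by $Z_i$.

The product in (3.3) therefore comes from $H^n(M,M\setminus\bigcap_iZ_i)$. Since it is nonzero, there is a point $p\in\bigcap_iZ_i$. At this point, for every $i$ and suitable $\lambda_i$,

$$\nabla_if_i+\nabla_iG^*\lambda_i+\alpha\nabla_ih+t_i(\nabla b_i,0)=0,\qquad\alpha=-\tau/h>0,\quad t_i=-\tau/b_i>0.$$

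Let $\tau\downarrow0$. The multipliers stay bounded, since otherwise scaling them to unit length would contradict qualification in the limit. A cluster point is a normalized stationary equilibrium in $K$.

*Step 6: removal of the smoothing.* We return to the original problem. By Lemma 2.3, $\Omega$ is a compact neighborhood retract, so it has finitely many components. Let $K$ now be one of them. Write $r_\varepsilon$ for the retraction associated with the whole space, and let $K_\varepsilon$ be the component of $\Omega_\varepsilon$ containing $r_\varepsilon(K)$.

The set $K_\varepsilon$ is connected, lies close to $\Omega$, and contains points close to $K$. Hence it eventually lies in every neighborhood of $K$. By Step 3, $K_\varepsilon$ meets every plane $P$, and so does $K$. In the same way, (3.3) gives (iii).

Fix a plane $P$. For small $\varepsilon$ and all $p\in K\cap P$, the segment from $p$ to $r^P_\varepsilon(p)$ lies in $V\cap P$. Its image under $r_\varepsilon$ is a path in $\Omega_\varepsilon$ from $r_\varepsilon(p)$ to $r^P_\varepsilon(p)$. Thus $r^P_\varepsilon(K\cap P)\subset K_\varepsilon\cap P$, and the latter set is contractible by Steps 3 and 4.

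The inclusion $K\cap P\to V\cap P$ is therefore null-homotopic. Composing the homotopy with $r_0^P$ contracts $K\cap P$ in $\Omega\cap P$. The contraction stays in $K$, because its paths start there. This proves (i).

Finally, take a normalized stationary equilibrium in $K_\varepsilon$ and let $\varepsilon\downarrow0$. The limit principle and qualification show that the multipliers are bounded. By the limit principle again, a cluster point satisfies (ii). $\square$

We next consider equilibrium constraints with composite fields, in the format of [15, Theorem 3.6]:

$$0\in q(x,y)+Q(g(x,y)). \tag{3.7}$$

Here $q,g:\mathbb R^{n+m}\to\mathbb R^m$ are $C^1$, and $Q:\mathbb R^m\rightrightarrows\mathbb R^m$ is maximal monotone. For example, $Q$ may be the subdifferential of a closed proper convex function or the normal cone mapping of a closed convex set. No monotonicity is required of $q$ or $g$.

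With the resolvent $J=(\mathrm{id}+Q)^{-1}$, define for $(a,v)\in\operatorname{gph}Q$

$$\bar D^*Q(a,v)(u):=\{w\mid u\in\bar\partial J(a+v)^*(u+w)\}.$$

The change of coordinates $(a,v)\mapsto(a+v,a)$ shows that this set contains the limiting coderivative $D^*Q(a,v)(u)$ used in [15].

For the complementarity system $0\le g\perp q\ge0$, this set gives the usual C-stationarity conditions: $w_j=0$ if $g_j>0$, $u_j=0$ if $q_j>0$, and $u_jw_j\ge0$ otherwise.

Given $C^1$ objectives and $C^1$ joint constraints $h_1,\dots,h_r\le0$, the multiplier system of leader $i$ is

$$\begin{gathered}0\in\gamma\nabla_if_i(p)+\nabla_iq(p)^*u+\nabla_ig(p)^*w+\sum_k\alpha_k\nabla_ih_k(p)+N_i(p),\\ w\in\bar D^*Q(g(p),-q(p))(u),\qquad\alpha_k\ge0,\qquad\alpha_kh_k(p)=0.\end{gathered} \tag{3.8}$$

At points that violate a joint constraint we set all $\alpha_k$ equal to zero.

**Theorem 3.2 (EPECs governed by variational systems).** *Let $l\ge2$, and let the set $\Gamma$ of solutions to (3.7) with $x\in X$ be bounded. Assume that for every $i$ and every $p\in\Gamma$, the system (3.8) with $\gamma=0$ has only the trivial solution. Then each component of the feasible set is contractible. It contains a point at which every leader can solve (3.8) with $\gamma=1$, with the same $\alpha_k$ for all leaders.*

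**Proof.** The inclusion (3.7) is equivalent to $G:=g-J(g-q)=0$. By Clarke's chain rule,

$$\bar\partial G(p)^*\lambda\subset\{\nabla q(p)^*u+\nabla g(p)^*(\lambda-u)\mid u\in\bar\partial J(g(p)-q(p))^*\lambda\}.$$

Put $w=\lambda-u$ and $h=\max_kh_k$. The set $\bar\partial h$ is the convex hull of the gradients of the maximal $h_k$. Hence the assumption implies that all leaders are qualified, and (2.2) implies (3.8). Apply Theorem 3.1. $\square$

Suppose that $g=y$ and there are no joint constraints. Then the assumption holds for leader $i$ at $p$ in either of the following cases:

- $\nabla_yq(p)$ is positive definite. Indeed, $2J-\mathrm{id}$ is nonexpansive, so $\langle u,w\rangle\ge0$ in (3.8).
- $x_i\in\operatorname{int}X_i$ and $\nabla_{x_i}q(p)$ has rank $m$. This is the rank condition of [15, Theorem 3.4], applied to one leader.

Which case applies may vary with the point and the leader.

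For $m=0$ we obtain a first-order version of Rosen's theorem [19] with no convexity of the objectives or the shared constraints.

**Corollary 3.3 (games with nonconvex shared constraints).** *Let $l\ge2$, and let $f_i$ and $h_k$ be $C^1$ functions of $x$. Assume that at every point of*

$$\Omega=\{x\in X\mid h_k(x)\le0\text{ for all }k\}$$

*each player $i$ has some $x_i'\in X_i$ with $\langle\nabla_{x_i}h_k(x),x_i'-x_i\rangle<0$ for all active $k$. Then each component of $\Omega$ is contractible and contains a point satisfying all players' Karush–Kuhn–Tucker conditions, with common multipliers for the $h_k$.*

**Proof.** Multiplying (2.1) by $x_i'-x_i$ shows that $\alpha=0$. $\square$

The next example shows that qualification does not force a unique response.

**Example 3.4 (arbitrary sets of follower equilibria).** *For every nonempty compact $Y\subset\mathbb R^m$ there is a smooth problem satisfying the assumptions of Theorem 3.1 whose lower-level solution set at $x=0$ is $Y$.*

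**Proof.** After a translation, $0\in Y$. Take a smooth function $\varphi$ that vanishes exactly on $Y$ and equals $1$ outside a compact set. Take a smooth compactly supported function $\beta$ on $\mathbb R^m\times\mathbb R^m$ with

$$\beta(0)=1,\qquad\sup\|\nabla\beta\|\cdot\sup_y\|(\varphi(y)-1)y\|<1.$$

Let $X_1,X_2$ be balls with $\operatorname{supp}\beta\subset\operatorname{int}X$, and put

$$G(x,y):=y+\beta(x)(\varphi(y)-1)y-x_1-x_2.$$

The matrices $\nabla_{x_i}G$ are invertible everywhere, and $\nabla_yG$ is the identity for $x\in\operatorname{bd}X$. So both leaders are qualified. The set $\Gamma$ is compact, and $G(0,y)=\varphi(y)y$. $\square$

The qualification conditions in [15] use the limiting subdifferential $\partial$. Their leaderwise form is

$$0\in[\partial\langle\lambda,G\rangle(p)]_i+N_i(p)\ \Longrightarrow\ \lambda=0. \tag{3.9}$$

This suffices for necessary optimality conditions, but not for Theorem 3.1.

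**Example 3.5 (the limiting qualification is not sufficient).** *Let $X_1=X_2=[-2,2]$ and $s=x_1+x_2$, and consider the lower level*

$$0\le1-s^2-y\ \perp\ 1-s^2+y\ge0,$$

*that is, $G=1-s^2-|y|=0$. Then (3.9) holds on $\Gamma$ for both leaders. However, $\Gamma$ is homotopy equivalent to a circle, and there are smooth objectives with no Fritz John equilibrium.*

**Proof.** For $\lambda\ne0$, a limiting subgradient of $\lambda G$ has zero $y$-component only if $y=0$ and $\lambda<0$. Then $s=\pm1$, and the $x_i$-component has the sign of $s$. It can be cancelled by a normal only at $x_i=-2s$, which would put the other leader at $3s\notin[-2,2]$. This proves (3.9). The set $\Gamma$ deformation retracts onto its part with $x_1=x_2$, a simple closed curve.

Let $\phi$ be the polar angle of $(s,y)$. Near $\Gamma$ take $f_i=\ell_i(\phi)$, where $\ell_i$ is smooth and periodic and $\ell_i'>0$ outside a closed arc $I_i$. Choose $I_1$ and $I_2$ disjoint and inside the quadrant $s>0$, $y<0$. The Fritz John condition of leader $i$ is

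$$\gamma_i\ell_i'(\phi)\nabla\phi-\lambda_i(2s,t_i)+(\nu_i,0)=0,\qquad t_i\in\bar\partial|\cdot|(y),\quad\nu_i\in N(x_i;X_i).$$

Multiply it by $(s,y)$ and by $(-t_i,2s)$. This shows that $\ell_i'(\phi)>0$ implies $\nu_i\ne0$ and $\nu_it_i\ge0$.

If $\phi\notin I_1\cup I_2$, both leaders are at endpoints. Then $x_1=-x_2$ and $y=\pm1$. The numbers $\nu_1,\nu_2$ have opposite signs while $t_1=t_2=y$, a contradiction.

If $\phi\in I_j$, the other leader has $\nu_i<0$. Then $x_i=-2$ and $s\le0$, again a contradiction. $\square$

## 4 Stationary Equilibria via Boundary Qualification

We now allow arbitrary degeneracy of a leader's constraints whenever its strategy is an interior point. There is no joint constraint in this section. The *degree of the lower level* is the Brouwer degree $\deg(G(x,\cdot),D,0)$, which does not depend on $x\in X$.

**Theorem 4.1 (existence under boundary qualification).** *Let $l\ge2$, let $\Gamma$ be compact, and let the degree of the lower level be odd. Assume that each leader $i$ is qualified at the points of $\Gamma$ with $x_i\in\operatorname{bd}X_i$. Then a Fritz John equilibrium exists for arbitrary locally Lipschitz objectives. One can take $\gamma_i=1$ for every leader that is qualified at this point.*

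**Proof.** We first treat the smoothed problem and omit $\varepsilon$ from the functions. All cohomology in this proof has coefficients in $\mathbb Z_2$. Put $M:=\Gamma_\varepsilon$, and define $\partial_iM$ and $\theta_i$ as before.

By Lemma 2.3(i), (2.3) holds on $\partial_iM$. So $M$ is a compact manifold with corners, and Ehresmann's construction gives homeomorphisms over $B_{-i}$,

$$\partial_iM\cong\Sigma_i\times B_{-i}, \tag{4.1}$$

where $\Sigma_i$ is a closed manifold of dimension $n_i-1$. Smoothing preserves the degree of the lower level, so $\theta_1\smile\dots\smile\theta_l\ne0$.

*Step 1: degeneracy classes.* For $\tau>0$ put

$$d_i:=-b_i\nabla_if_i+\tau(\nabla b_i,0).$$

Let $\Delta_i(p)$ be the $(m+1)\times(n_i+m)$ matrix formed by the row $d_i(p)$ and the rows of $\nabla_iG(p)$. Let $Z_i\subset M$ be the compact set where its rank is at most $m$. By qualification, $Z_i\cap\partial_iM=\emptyset$.

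In the space $\mathcal M$ of all such matrices, the rank-deficient ones form a set $\mathcal S$ of codimension $n_i$. It is the image of the manifold

$$\{(\Delta,[\mu])\in\mathcal M\times\mathbb{RP}^m\mid\Delta^*\mu=0\}$$

under a proper map that is one-to-one over the matrices of rank $m$. Hence $\mathcal S$ has a fundamental class modulo 2, and a dual class in $H^{n_i}(\mathcal M,\mathcal M\setminus\mathcal S)$. This is the usual Thom–Porteous class.

Its pullback by $\Delta_i$ is a class $a_i\in H^{n_i}(M,\partial_iM)$ carried by $Z_i$. It has the following property. Let $F$ be a union of components of a fiber of $\pi_{-i}$, with $\nabla_iG$ surjective on $F$. Then $F\cap Z_i$ is the zero set of the tangential part of $d_i$, which points outward on $\partial F$. Perturb this field so that its zeros are nondegenerate and apply the Poincaré–Hopf theorem. This gives

$$\langle a_i,[F]\rangle=\chi(F)\pmod2. \tag{4.2}$$

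*Step 2: for $i\ne j$, the classes $a_j$ and $\theta_j$ have the same restriction to $(\partial_iM,\ \partial_iM\cap\partial_jM)$.*

Let $R\cong\Sigma\times B_{-i}$ be a component of $\partial_iM$, with $\Sigma$ connected. The group $H^{n_j}(R,R\cap\partial_jM)$ is $\mathbb Z_2$, generated by $\theta_j$. So it suffices to show that $a_j$ is nonzero there.

Choose a regular value $\bar x_{-j}$ of

$$\pi_{-j}:R\to\partial B_i\times\prod_{k\ne i,j}B_k,$$

with $\bar x_k\in\operatorname{int}B_k$ for $k\neq i,j$. If $n_i=1$, let $\bar x_i$ be the endpoint over which $R$ lies. Let $F\subset R$ be the preimage of $\bar x_{-j}$.

Since $db_i\ne0$ on $T_p\widehat M$ for $p\in R$, the map $\pi_{-j}$ is a submersion on $\widehat M$ at the points of $F$. Thus $\nabla_jG$ is surjective on $F$. It follows that $F$ is a compact $n_j$-manifold with trivial normal bundle and boundary $F\cap\partial_jM$. By (4.2), we need only show that $\chi(F)$ is odd.

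If $n_i=1$, then $\Sigma$ is a point and $F\cong B_j$, so $\chi(F)=1$.

Let $n_i\ge2$, and keep $x_k=\bar x_k$ fixed for $k\ne i,j$. Consider the corner $C:=R\cap\partial_jM$. By (4.1) for leader $i$, there is a homeomorphism

$$(\rho,\pi_j):C\to\Sigma\times\partial B_j.$$

Also, $C$ is a union of components of $\partial_iM\cap\partial_jM$, and $\partial B_i$ is connected. So (4.1) for leader $j$ identifies $C$ with $\partial F\times\partial B_i$, inside a part $\partial F\times B_i$ of $\partial_jM$. Let $\rho':C\to\partial F$ be the projection.

We claim that $\partial F$ has the mod 2 homology of $S^{n_j-1}$. If $n_j=1$, then $C$ has two components, so $\partial F$ consists of two points.

If $n_j\ge2$, then $C$ and $\partial F$ are connected. The map $\pi_j:C\to\partial B_j$ extends over $\partial F\times B_i$, so it is homotopic to a map that factors through $\rho'$. Hence the homeomorphism $(\rho,\pi_j)$ factors up to homotopy through

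$$(\rho,\rho'):C\to\Sigma\times\partial F.$$

This map between closed connected manifolds of equal dimension therefore has odd degree. By Poincaré duality it is injective in cohomology. Writing $\mathsf b$ for the sum of the Betti numbers, we get

$$\mathsf b(\Sigma)\,\mathsf b(\partial F)\le\mathsf b(C)=2\,\mathsf b(\Sigma).$$

So $\mathsf b(\partial F)\le2$, which proves the claim.

For odd $n_j$ we now have $\chi(F)=\chi(\partial F)/2=1$. For $n_j=2k$ we use the semicharacteristic formula [11, Section 5]. It states that the rank of the intersection form on $H_k(F;\mathbb Z_2)$ is congruent modulo 2 to

$$\chi(F)+\sum_{t=0}^{k-1}\dim H_t(\partial F;\mathbb Z_2),$$

which here equals $\chi(F)+1$. Since $F$ is stably parallelizable, its Wu classes of positive degree vanish. The form is therefore alternating and has even rank. Thus $\chi(F)$ is odd in all cases.

*Step 3: the products agree.* By Step 2, the class $a_j-\theta_j$ comes from $H^{n_j}(M,\partial_iM\cup\partial_jM)$. Both $a_i$ and $\theta_i$ vanish in the absolute group $H^{n_i}(M)$, since they are pulled back from contractible spaces. Therefore, for $i\ne j$,

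$$a_i\smile(a_j-\theta_j)=0,\qquad\theta_i\smile(a_j-\theta_j)=0.$$

Replacing the factors one at a time gives

$$a_1\smile\dots\smile a_l=\theta_1\smile\dots\smile\theta_l\ne0.$$

Hence there is a point $p\in\bigcap_iZ_i$.

*Step 4: passage to the limit.* At $p$ we have $b_i<0$ and $\mu_id_i+\nabla_iG^*\lambda_i=0$ for some $(\mu_i,\lambda_i)\ne0$. After a change of sign, $\mu_i\ge0$. Put $\gamma_i=-\mu_ib_i\ge0$ and $t_i=\tau\mu_i\ge0$. Then

$$\gamma_i\nabla_if_i+\nabla_iG^*\lambda_i+t_i(\nabla b_i,0)=0,\qquad t_ib_i=-\tau\gamma_i.$$

Scale $(\gamma_i,\lambda_i,t_i)$ to unit length and let $\tau\downarrow0$. In the limit $t_ib_i=0$. Moreover $(\gamma_i,\lambda_i)\ne0$, because $\nabla b_i\ne0$ on $\partial B_i$. This is a Fritz John equilibrium of the smoothed problem.

Finally, scale $(\gamma_i,\lambda_i)$ to unit length and let $\varepsilon\downarrow0$. The limit principle gives a Fritz John equilibrium of the original problem. A leader that is qualified there cannot have $\gamma_i=0$. $\square$

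**Corollary 4.2 (variational inequalities over compact sets).** *Let $l\ge2$, and let the lower level be $0\in q(x,y)+N(y;Y)$, where $Y$ is nonempty, compact and convex. Let $q$ and the objectives be $C^1$. Suppose that (3.8), with $g=y$ and $\gamma=0$, has only the trivial solution whenever $p\in\Gamma$ and $x_i\in\operatorname{bd}X_i$. Then at some point of $\Gamma$ every leader can solve (3.8) with $\gamma\ge0$ and $(\gamma,u,w)\ne0$.*

**Proof.** The map $G=y-\Pi_Y(y-q)$ differs from $y$ by a bounded term. So $\Gamma$ is compact and the degree is $1$. Apply Theorem 4.1 and the chain rule from the proof of Theorem 3.2. $\square$

In particular, it is enough that $\nabla_yq$ be positive definite at the lower-level equilibria over $\operatorname{bd}X$. Some condition on the boundary is necessary.

**Example 4.3 (failure of qualification at four points).** *Let*

$$X_1=X_2=[-2,5],\qquad G=y^3-3y-x_1-x_2,\qquad f_1=(y+2)^2,\qquad f_2=y^2.$$

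*The degree of the lower level is $1$, and qualification fails only at the four points of $\Gamma$ where $y=\pm1$ and one of the $x_i$ equals $-2$. There is no Fritz John equilibrium.*

**Proof.** The conditions for leader $i$ are

$$\lambda_i\in N(x_i;X_i),\qquad\gamma_if_i'(y)+3(y^2-1)\lambda_i=0.$$

Setting $\gamma_i=0$ gives the assertion about qualification.

If $x_i$ is interior, then $f_i'(y)=0$, so both leaders cannot be interior. In each remaining case, one leader's equation is a sum of two terms of the same sign, which forces $\gamma_i=\lambda_i=0$:

- If some $x_i=5$, then $y>2$, $f_i'>0$ and $\lambda_i\ge0$.
- If $x_1=x_2=-2$, then $y<-2$, $f_1'<0$ and $\lambda_1\le0$.
- If $x_1$ is interior and $x_2=-2$, then $y=-2$ and $-4\gamma_2+9\lambda_2=0$ with $\lambda_2\le0$.
- If $x_2$ is interior and $x_1=-2$, then $y=0$ and $4\gamma_1-3\lambda_1=0$ with $\lambda_1\le0$. $\square$

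We close with two remarks on scope. First, the leaders may have vector criteria ordered by sets $\Theta_i$, as in [15]. For any prescribed nonzero $z_i^*\in N(0;\Theta_i)$, the theorems apply to the functions $\langle z_i^*,f_i\rangle$ and solve the corresponding multiplier systems with these weights.

Second, stationarity cannot be replaced by Nash equilibrium in the conclusions, since the nonexistence example of [17] satisfies the assumptions of Theorem 3.2. If, in addition, every stationary point of each leader's own problem is a local or a global minimizer, Theorem 3.1 yields a local or a global Nash equilibrium, respectively.
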